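\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\inc}{inc}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1~~}}

\begin{document}

\title{Reweighted message passing with a polynomial convergence bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov proved that the limit points of {\em Sequential Reweighted Message Passing} (SRMP)
are locally arc consistent, but gave no rate. For related methods, Vor\'a\v{c}ek and Werner
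obtained a bound of $O(1/\eps)$ iterations, with a constant exponential in the size of the model.
We show that the exponential can be avoided if the weights in Kolmogorov's updates may depend on the label.
The resulting algorithm, {\em Anchored Reweighted Message Passing} (ARMP), is an exact block-coordinate ascent.
On every pairwise model and every factor graph, it makes all normalized min-marginals agree to within $\eps$
after a number of passes polynomial in the size of the model, the range of the costs and $1/\eps$.
For other relaxations the bound also contains a condition number of the graph.
For SRMP itself we prove that the iterates are bounded, as Kolmogorov conjectured,
and that their violations of arc consistency have a finite sum.
\end{abstract}

\section{Introduction}
MAP inference in a graphical model asks for the minimum of a sum of functions,
each of which involves a few discrete variables.
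A widely used approach is to maximize the dual of a linear programming (LP) relaxation by block-coordinate ascent.
{\em Min-Sum Diffusion} (MSD)~\cite{Werner07}, TRW-S~\cite{TRWS} and
{\em Sequential Reweighted Message Passing} (SRMP)~\cite{SRMP} all work in this way.
Since the dual is not smooth, they can stall below its optimum.
What they do achieve is a form of local arc consistency called {\em $J$-consistency}.

The main theorem of Kolmogorov~\cite[Theorem 5]{SRMP} makes this precise for SRMP.
The lower bound never increases again if and only if the current vector is $J$-consistent,
and every limit point of the iterates is $J$-consistent.
The theorem does not say how long one has to wait, or whether limit points exist.

We give two quantitative versions of this theorem.
The principal one (Theorem~\ref{th:main}) is a polynomial bound.
An update of SRMP collects min-marginals at a factor and returns them to its parents with certain weights.
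If the weights are allowed to vary with the label, the update still maximizes the lower bound over the same block.
We give a local rule for choosing such weights which reaches $J$-consistency with tolerance $\eps$ after
\[
\mathrm{poly}(N,\;\Delta/\eps)
\]
passes, where $N$ is the total size of the cost tables and $\Delta$ is the range of the costs.
This holds for all pairwise models and all factor graphs, with any number of labels and with factors of any order.
For an arbitrary relaxation the bound is polynomial in $N$, $\Delta/\eps$ and a number $\kappa$ that does not depend on the costs.
To our knowledge, no polynomial bound on general pairwise models was known for any exact block-coordinate ascent on this dual.

The second version (Theorem~\ref{th:srmp}) concerns SRMP with its original weights.
Its iterates are bounded, and at most $O(1/\eps)$ of them violate $J$-consistency by more than $\eps$.
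Here we do not claim that the constant is polynomial.

\myparagraph{Related work}
The closest result is due to Vor\'a\v{c}ek and Werner~\cite{VW}.
They proved that diffusion and max-marginal averaging converge to a fixed point, and reach precision $\eps$ in $O(1/\eps)$ iterations.
Their energy function weights the sorted costs by powers of two, so the constant that it yields is exponential in $N$.
Our bound has a higher power of $1/\eps$, but is polynomial in $N$.
Convergence to the set of consistent vectors, without a rate, was shown in~\cite{TRWS,SA,MPLPpp}; see also~\cite{Savchynskyy}.
Werner and Pr\r{u}\v{s}a~\cite{WP} studied how the choice among block optimizers affects the points at which a method can stall.
We use the same freedom to control the running time.
The VAC algorithm~\cite{VAC} pursues the same consistency condition by constraint propagation.

Polynomial rates are known for message passing on a smoothed dual~\cite{MJG,LPJ}.
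Those updates are not exact ascent steps for the original bound.
Moreover, a small error in the smoothed objective says little about labels of exponentially small weight,
and $J$-consistency can depend on such labels.
The same difficulty separates weak from strict matrix balancing.
Ostrovsky, Rabani and Yousefi~\cite{ORY} overcame it in that setting by freezing heavy indices and descending through the scales.
We also use exponential weights and freezing, but we freeze at one scale only.
All other scales are handled at once, by a proximal term placed inside each exponent.

\section{Background and notation}
Our notation is that of~\cite{SRMP}. Each node $i\in V$ has a finite set $\calX_i$ of at least two labels,
and $\calX_\alpha=\prod_{i\in\alpha}\calX_i$ for $\alpha\subseteq V$. The function to be minimized is
\[
f(x)=\sum_{\alpha\in\calF}\bar\theta_\alpha(x_\alpha),
\]
where the {\em factors} $\alpha\in\calF$ are non-empty subsets of $V$ and the costs are real numbers.
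A relaxation is specified by a non-empty set $J$ of edges $(\alpha,\beta)$ with $\alpha,\beta\in\calF$ and $\beta\subset\alpha$;
we call $\alpha$ a {\em parent} of $\beta$.
Let $I_\beta$ be the set of edges entering $\beta$, and let $\calS=\{\beta\mid I_\beta\ne\varnothing\}$.
We write $x_\alpha\sim x_\beta$ if $x_\beta$ is the restriction of $x_\alpha$.
In a {\em factor graph}, $\calF$ contains all singletons and $J=\{(\alpha,\{i\})\mid i\in\alpha\in\calF,\ |\alpha|\ge2\}$.
Pairwise models are a special case.

\myparagraph{Reparameterizations}
An {\em entry} is a pair $a=(\alpha,x_\alpha)$. A {\em link} is a triple $j=(\alpha,\beta,x_\beta)$ with $(\alpha,\beta)\in J$.
A link has two {\em sides}, which are sets of entries:
\[
E_j^+=\{(\beta,x_\beta)\},\qquad E_j^-=\{(\alpha,x_\alpha)\mid x_\alpha\sim x_\beta\}.
\]
Define a matrix $A$ by $A_{aj}=\pm1$ for $a\in E_j^\pm$, and $A_{aj}=0$ otherwise.
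A vector of messages $m_j=m_{\alpha\beta}(x_\beta)$ gives the {\em reparameterization} $\theta=\bar\theta+Am$.
It satisfies $\sum_\alpha\theta_\alpha(x_\alpha)=f(x)$ for all $x$, so
\[
\Phi(\theta)=\sum_{\alpha\in\calF}\min\theta_\alpha\;\le\;\min f .
\]
Let $N$ be the number of entries, $n$ the number of links, $K=\max_\alpha|\calX_\alpha|$,
and $d$ the largest number of edges of $J$ incident to a factor.
Each entry belongs to at most $d$ links. We have $K,d\le N$ and $n\le dN$.

\myparagraph{Slacks}
The {\em slack} of an entry $a=(\alpha,x_\alpha)$ is $s_a=s_\alpha(x_\alpha)=\theta_\alpha(x_\alpha)-\min\theta_\alpha$.
The values of the sides of a link, and the {\em residual} of $\theta$, are
\[
v_j^\pm=\min_{a\in E_j^\pm}s_a,\qquad \res(\theta)=\max_j|v_j^+-v_j^-| .
\]
The residual vanishes exactly when $\theta$ is a fixed point of MSD up to a constant added to each $\theta_\alpha$.
Let $\bar f$ be the average of $f$ over all labelings. The next bound uses a conserved sum, as in~\cite[Lemma 3.2]{VW}.

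\begin{proposition}\label{prop:slack}
Every reparameterization $\theta$ satisfies $\Phi(\theta)\le\bar f$, and $s_a\le K(\bar f-\Phi(\theta))$ for all entries $a$.
\end{proposition}
\begin{proof}
Averaging $f(x)-\Phi(\theta)=\sum_\alpha s_\alpha(x_\alpha)$ over $x$ gives
$\bar f-\Phi(\theta)=\sum_\alpha\sum_{x_\alpha}s_\alpha(x_\alpha)/|\calX_\alpha|$. All terms of this sum are non-negative.
\end{proof}

\myparagraph{Condition number}
We will need to bound a change of the messages in terms of the resulting change of $\theta$.
Call a message vector $u$ {\em pinned} if $u_{\alpha\beta}$ has a zero component for every $(\alpha,\beta)\in J$.
A number $\kappa\ge1$ is {\em admissible} if for every pinned $u$ there is a vector $u'$ with
\begin{equation}\label{eq:kappa}
Au'=Au,\qquad |u'_j|\le|u_j|\ \text{ for all }j,\qquad \|u'\|_\infty\le\kappa\|Au\|_\infty .
\end{equation}
Call $(\calF,J)$ {\em locally acyclic} if, for every node $i$, the factors containing $i$ induce a forest when edge directions are ignored.
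In a factor graph these forests are stars. The following is proved in Appendix~\ref{app:kappa}.

\begin{proposition}\label{prop:kappa}
(a) For factor graphs, $\kappa=2$ is admissible.\\
(b) For locally acyclic graphs, $\kappa=2|\calF|\log_2K$ is admissible.\\
(c) Every graph has an admissible $\kappa$, which depends only on $(\calF,J)$ and the label sets.
\end{proposition}

\section{Block-coordinate ascent with label-dependent weights}\label{sec:bca}
Fix $\beta\in\calS$, and let $B$ consist of $\beta$ and its parents. For $x\in\calX_\beta$ and $\gamma\in B$ put
\[
\widehat\theta_\beta(x)=\sum_{\gamma\in B}\min_{x_\gamma\sim x}\theta_\gamma(x_\gamma),\qquad
\sigma_\gamma(x)=\min_{x_\gamma\sim x}s_\gamma(x_\gamma),\qquad
\sigma(x)=\sum_{\gamma\in B}\sigma_\gamma(x).
\]
An {\em update at $\beta$} is any change of the messages on $I_\beta$. It does not affect $\widehat\theta_\beta$.

The {\em Anisotropic MSD} (AMSD) update of~\cite{SRMP}, which is a form of the convex max-product update~\cite{HS},
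uses a probability distribution $(\omega_\gamma)_{\gamma\in B}$.
It first moves the min-marginals of all parents to $\beta$, so that $\theta_\beta$ becomes $\widehat\theta_\beta$.
It then moves $\omega_\alpha\widehat\theta_\beta(x)$ back to each parent $\alpha$.
In the {\em label-dependent} version there is a separate distribution $\omega(x)$ for each $x\in\calX_\beta$,
and the amount moved back is
\[
\omega_\alpha(x)\,\bigl(\widehat\theta_\beta(x)-\min\widehat\theta_\beta\bigr).
\]
If $\omega(x)$ does not depend on $x$, this is the usual update up to constants added to the vectors $\theta_\gamma$.

We will describe updates by their effect on slacks. Call $\beta$ {\em tight} if $\sigma(x)=0$ for some $x\in\calX_\beta$.

\begin{proposition}\label{prop:tight}
Suppose that $\beta$ is tight after an update at $\beta$. Then this update maximizes $\Phi$ over the messages on $I_\beta$.
Up to additive constants, it is an AMSD update with label-dependent weights.
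\end{proposition}
\begin{proof}
For any values of the messages,
\begin{equation}\label{eq:block}
\sum_{\gamma\in B}\min\theta_\gamma=\min\widehat\theta_\beta-\min\sigma\;\le\;\min\widehat\theta_\beta ,
\end{equation}
with equality exactly when $\beta$ is tight. This proves the first claim.
After the update we have $\sigma=\widehat\theta_\beta-\min\widehat\theta_\beta$.
Take $\omega_\gamma(x)=\sigma_\gamma(x)/\sigma(x)$, and any distribution if $\sigma(x)=0$.
AMSD with these weights gives each parent $\alpha$ the min-marginal $\sigma_\alpha$.
Since the min-marginal determines $m_{\alpha\beta}$, the two updates agree up to constants.
\end{proof}

\section{Anchored Reweighted Message Passing}
The algorithm starts from any reparameterization $\theta^0$, for example $\bar\theta$ or the output of SRMP.
Let $\Delta$ be the largest slack of $\theta^0$, and put
\[
M=K(\bar f-\Phi(\theta^0))\;\le\;K|\calF|\Delta .
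\]
By Proposition~\ref{prop:slack}, all slacks are at most $M$ as long as $\Phi(\theta)\ge\Phi(\theta^0)$.
In particular $\res(\theta^0)\le M$, so we only consider precisions $0<\eps<M$. Fix an admissible $\kappa$ and set
\begin{equation}\label{eq:param}
\rho=\frac\eps4,\quad \tau=\frac{\rho}{\ln(4N)},\quad R=\frac{\kappa M}{\tau},\quad
\lambda=\frac1{dR^2},\quad \eta=\frac1{10d},\quad L=\lceil15d^2R^3\rceil .
\end{equation}
Note that $R\ge M/\tau\ge4\ln(4N)\ge4$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 1} (ARMP). Repeat the following {\em round}.
\begin{enumerate}
\item {\bf Collect.} For each $\beta\in\calS$ in turn, compute $\sigma_\gamma$, $\sigma$ and $g=\min\sigma$.
If $g>0$, add $g\,\sigma_\alpha(x)/\sigma(x)$ to $m_{\alpha\beta}(x)$ for all parents $\alpha$ and all $x\in\calX_\beta$.
\item {\bf Balance.} Let $Z$ be the set of entries whose slack is now less than $\rho$.
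Call a link {\em free} if neither of its sides meets $Z$, and let $\Lambda(a)$ be the set of free links containing entry $a$.
Set $z_j=0$ for all free links $j$. Repeat $L$ times:
\begin{enumerate}
\item From the current slacks compute, for all $a\notin Z$ and all free $j$,
\begin{gather}
w_a=\exp\Bigl(\frac{\rho-s_a}{\tau}+\lambda\sum_{k\in\Lambda(a)}z_k^2\Bigr),\qquad
W_j^\pm=\sum_{a\in E_j^\pm}w_a,\label{eq:w}\\
z_j'=(1-2\eta\lambda)\,z_j+\eta\,\frac{W_j^+-W_j^-}{W_j^++W_j^-}.\label{eq:z}
\end{gather}
\item For each $\beta\in\calS$ in turn, add $\tau(z_j'-z_j)$ to $m_j$ for all free links $j$ on $I_\beta$. Then set $z:=z'$.
\end{enumerate}
\item {\bf Lift.} If $\res(\theta)\le\eps$, stop. Otherwise pick a link $j$ with $|v_j^+-v_j^-|>\eps$,
and change $m_j$ by $2\rho$ in the direction that raises the side of smaller value.
\end{enumerate}
\end{minipage}}
\end{center}

A round consists of $L+2$ passes over the model. Each pass takes $O(dN)$ operations on real numbers, counting $\exp$ as one operation.
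The order of the factors within a pass is arbitrary.

The motivation is as follows. Only step 1 changes the lower bound.
Step 2 leaves the nearly minimal entries alone, so the bound cannot drop, and equalizes the two sides of every free link.
Step 3 then deals with a link that step 2 was not allowed to touch.

The variable $z_j$ measures how far $m_j$ has moved from its {\em anchor}, the value it had at the start of step 2.
Without the terms containing $\lambda$, rule~\eqref{eq:z} would be a scaled gradient step for the usual soft-min objective.
The weights in that objective can differ by a factor $e^{M/\tau}$, so we want to minimize it to exponentially small error.
This calls for a linear rate of convergence.
An ordinary proximal term with a single coefficient would be too weak for the heavy links or too strong for the light ones.
When placed inside the exponent, the term gives each link a curvature proportional to its own weight.

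\section{$J$-consistency and convergence rates}
For $\calR_\alpha\subseteq\calX_\alpha$ and $\beta\subset\alpha$, let $\pi_\beta(\calR_\alpha)$ be the projection of $\calR_\alpha$ to $\beta$.
We measure inconsistency in the customary way (cf.~\cite{SA,Savchynskyy}).

\begin{definition}\label{def:inc}
The number $\inc(\theta)$ is the least $h\ge0$ for which there are non-empty relations
$\calR_\alpha\subseteq\{x_\alpha\mid s_\alpha(x_\alpha)\le h\}$, $\alpha\in\calF$, with
$\pi_\beta(\calR_\alpha)=\calR_\beta$ for all $(\alpha,\beta)\in J$.
\end{definition}

A vector $\theta$ is $J$-consistent in the sense of~\cite{SRMP} exactly when $\inc(\theta)=0$.
The slacks of two vectors $\theta,\theta'$ differ by at most $2\|\theta-\theta'\|_\infty$, and hence
\begin{equation}\label{eq:lip}
|\inc(\theta)-\inc(\theta')|\le2\|\theta-\theta'\|_\infty .
\end{equation}

\begin{proposition}\label{prop:res}
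$\inc(\theta)\le n\cdot\res(\theta)$.
\end{proposition}
\begin{proof}
To each link $j$ associate the interval $[\min\{v_j^+,v_j^-\},\max\{v_j^+,v_j^-\})$.
Start with $h=0$, and while $h$ lies in one of the intervals, move $h$ to its right endpoint.
No interval is used twice, so we end with $h\le n\cdot\res(\theta)$.
For this $h$ and every link $j$, we have $v_j^+\le h$ if and only if $v_j^-\le h$.
Therefore the relations $\calR_\alpha=\{x_\alpha\mid s_\alpha(x_\alpha)\le h\}$ satisfy Definition~\ref{def:inc}.
\end{proof}

We can now state the two theorems.

\begin{theorem}\label{th:main}
For any graph $(\calF,J)$, any costs and any $0<\eps<M$, ARMP has the following properties.\\
(a) Each update maximizes $\Phi$ over a block $I_\beta$, and is an AMSD update with label-dependent weights, up to additive constants.
In particular, $\Phi$ never decreases.\\
(b) After $k$ lifts, $\Phi(\theta)\ge\Phi(\theta^0)+\frac{\tau}{K}\bigl(\frac k2-N\bigr)$.\\
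(c) The algorithm stops after at most $2(N+R)+1$ rounds, that is, after
\[
O\bigl(d^2(N+R)R^3\bigr)\ \text{ passes},\qquad\text{where }R=\frac{4\kappa M\ln(4N)}{\eps}.
\]
Its output satisfies $\res(\theta)\le\eps$ and $\inc(\theta)\le n\eps$.
\end{theorem}

By Proposition~\ref{prop:kappa}, this bound is polynomial in $N$ and $\Delta/\eps$ on all locally acyclic graphs,
and so on all factor graphs. It remains polynomial when $\eps$ is replaced by $\eps/n$ to obtain $\inc(\theta)\le\eps$.

\begin{theorem}\label{th:srmp}
Let $\theta^t$ be the vector after $t$ iterations of SRMP~\cite{SRMP}, and let $\Phi^\infty=\lim_t\Phi(\theta^t)$.\\
(a) The sequence $(\theta^t)_t$ is bounded.\\
(b) There is a constant $C$, independent of the costs, such that for all $t_0\ge1$
\[
\sum_{t\ge t_0}\inc(\theta^t)\;\le\;C\,\bigl(\Phi^\infty-\Phi(\theta^{t_0})\bigr).
\]
\end{theorem}

\noindent{\bf Remark 1~}
Theorem~\ref{th:srmp}(a) is the conjecture in~\cite[Remark 3]{SRMP}.
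Theorem~\ref{th:srmp}(b) and~\eqref{eq:lip} imply parts (b) and (c) of~\cite[Theorem 5]{SRMP}.
They also show that $\inc(\theta^t)>\eps$ for only $O(1/\eps)$ values of $t$.

\smallskip
\noindent{\bf Remark 2~}
The precision need not be fixed in advance. One can run ARMP with $\eps=2^{-1},2^{-2},\ldots$,
each time starting from the previous output. The slack vectors of the outputs are bounded,
and each of their limit points has zero residual and is thus $J$-consistent.

\smallskip
For submodular costs, $J$-consistency is known to imply optimality~\cite{Werner07,Werner10}.
Theorem~\ref{th:main} turns this into a polynomial bound (see Appendix~\ref{app:sub}).

\begin{corollary}\label{cor:sub}
Suppose that $(\calF,J)$ is a factor graph, the label sets are totally ordered, and all $\bar\theta_\alpha$ are submodular.
For any $\delta>0$, after $\mathrm{poly}(N,\Delta/\delta)$ passes ARMP yields a vector $\theta$ and a labeling $x$ with $f(x)\le\Phi(\theta)+\delta$.
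\end{corollary}

\subsection{Proof of Theorem~\ref{th:main}}
We use a potential that softly counts the entries of small slack:
\[
P=\sum_a p(s_a),\qquad p(t)=\min\{1,\;e^{(\rho-t)/\tau}\}.
\]
We have $0\le P\le N$. The function $p$ is non-increasing and $(1/\tau)$-Lipschitz, and $p(2\rho)=1/(4N)$.
The following lemma is proved in the next subsection.

\begin{lemma}\label{lem:balance}
Suppose that at the start of step 2 all $\beta\in\calS$ are tight and $\Phi(\theta)\ge\Phi(\theta^0)$. Then:\\
(a) throughout the step, the numbers $\min\theta_\alpha$ and the slacks of the entries in $Z$ do not change;\\
(b) $P$ is no larger at the end of the step than at its start;\\
(c) at the end of the step, $|v_j^+-v_j^-|\le\eps$ for every free link $j$.
\end{lemma}

Consider a round that starts with $\Phi(\theta)\ge\Phi(\theta^0)$.

\myparagraph{Step 1}
Consider the update at $\beta$. If $g=0$ then $\beta$ is tight and nothing changes.
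Otherwise put $t_\gamma(x)=g\sigma_\gamma(x)/\sigma(x)$ for $\gamma\in B$.
Then $0\le t_\gamma(x)\le\sigma_\gamma(x)$ and $\sum_{\gamma\in B}t_\gamma(x)=g$.
The update subtracts $t_\alpha(x)$ from $\theta_\alpha(x_\alpha)$ for each parent $\alpha$ and each $x_\alpha\sim x$,
and adds $g-t_\beta(x)$ to $\theta_\beta(x)$.
For $x_\gamma\sim x$, the number $s_\gamma(x_\gamma)-t_\gamma(x)$ is non-negative, and it is zero if $s_\gamma(x_\gamma)=0$.
These numbers are therefore the new slacks, and $\Phi$ increases by $g$.

At a minimizer $x$ of $\sigma$ we have $t_\gamma(x)=\sigma_\gamma(x)$ for all $\gamma$, so $\beta$ becomes tight.
Zero slacks remain zero, so tight factors remain tight. Hence all of $\calS$ is tight at the end of step 1.

Each $\gamma\in B$ has at most $K/|\calX_\beta|$ entries that restrict to a given $x$.
The update at $\beta$ thus increases $P$ by at most
\begin{equation}\label{eq:collect}
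\frac1\tau\sum_{x\in\calX_\beta}\frac{K}{|\calX_\beta|}\sum_{\gamma\in B}t_\gamma(x)=\frac{Kg}{\tau}.
\end{equation}

\myparagraph{Step 2}
Lemma~\ref{lem:balance} applies. All entries of zero slack belong to $Z$.
So by part (a) of the lemma, all factors in $\calS$ stay tight after every update, and $\Phi$ is unchanged.

\myparagraph{Step 3}
Suppose that a link $j=(\alpha,\beta,x)$ is lifted. By Lemma~\ref{lem:balance}(c) it is not free.
By part (a) of the lemma, one of its sides has value less than $\rho$. The other side then has value greater than $\eps=4\rho$.
Let $x^*\in\calX_\beta$ satisfy $\sigma(x^*)=0$. Then $x\ne x^*$,
so the lift does not touch the zero-slack entries of $\alpha$ and $\beta$ that restrict to $x^*$.
The entries that it lowers stay more than $2\rho$ above the old minimum.
Hence the minima are unchanged and $\beta$ remains tight.

One of the raised entries goes from a slack below $\rho$ to a slack of at least $2\rho$.
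At most $K$ entries are lowered, and each ends with a slack above $2\rho$. The change of $P$ is therefore at most
\begin{equation}\label{eq:lift}
-1+\frac{K+1}{4N}\;\le\;-\frac12 .
\end{equation}

We have seen that every update at a factor $\beta$ leaves $\beta$ tight.
Part (a) of the theorem follows from Proposition~\ref{prop:tight}, by induction on the rounds.
By~\eqref{eq:collect}, \eqref{eq:lift} and Lemma~\ref{lem:balance}(b), after $k$ lifts
\[
0\le P\le N+\frac K\tau\bigl(\Phi(\theta)-\Phi(\theta^0)\bigr)-\frac k2 ,
\]
which is part (b). Since $K(\Phi(\theta)-\Phi(\theta^0))\le M$, we get $k\le2(N+M/\tau)\le2(N+R)$.
Every round except the last contains a lift. Together with Proposition~\ref{prop:res}, this gives part (c). \qed

\subsection{Proof of Lemma~\ref{lem:balance}}
We may assume that there is a free link. Let $\theta^\circ$ and $s^\circ$ be the vector and its slacks at the start of the step.
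Vectors $z$ are indexed by the free links, and are extended by zero to the other links.
Put $s(z)=s^\circ+\tau Az$. Define $w_a(z)$ and $W_j^\pm(z)$ by~\eqref{eq:w} with $s=s(z)$.
We analyze the iteration~\eqref{eq:z} with these quantities, and check below that $s(z)$ is the slack vector seen by the algorithm. Let
\[
G=\sum_{a\notin Z}w_a,\qquad D_j=W_j^++W_j^-,\qquad r_j=2\lambda z_j-\frac{W_j^+-W_j^-}{D_j},\qquad Q=\sum_jD_jr_j^2 .
\]
All of these are functions of $z$. We have $\partial G/\partial z_j=D_jr_j$, and~\eqref{eq:z} reads $z'=z-\eta r$.

For any increment $y$ we have $w_a(z+y)=w_a(z)e^{\delta_a}$, where
\begin{equation}\label{eq:delta}
\delta_a=\sum_{j\in\Lambda(a)}\bigl(2\lambda z_j+\lambda y_j-A_{aj}\bigr)y_j,
\qquad\text{and so}\qquad
\sum_{a\notin Z}w_a\delta_a=\sum_jD_j\bigl(r_jy_j+\lambda y_j^2\bigr).
\end{equation}
Since $e^\delta\ge1+\delta$, it follows that for all $z$ and $y$
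\begin{equation}\label{eq:strong}
G(z+y)\ge G(z)+\sum_jD_j(z)\bigl(r_j(z)y_j+\lambda y_j^2\bigr).
\end{equation}
Each exponent in~\eqref{eq:w} is a strictly convex quadratic in the variables that it contains, and each variable occurs in some exponent.
So $G$ is coercive and has a minimizer $z^*$, at which $r(z^*)=0$. Write $G^*=G(z^*)$.
Applying~\eqref{eq:strong} at $z^*$ gives the first inequality below.
Minimizing the right-hand side of~\eqref{eq:strong} over $y$ gives the second.
\begin{equation}\label{eq:sandwich}
\lambda\sum_jD_j(z^*)(z_j-z_j^*)^2\;\le\;G(z)-G^*\;\le\;\frac{Q(z)}{4\lambda}.
\end{equation}
In particular, $z^*$ is unique.

\myparagraph{Linear convergence}
We follow Polyak's argument~\cite{Polyak}, in the scaling given by $D$.
By~\eqref{eq:z} and induction, all iterates satisfy
\[
|z_j|\le\frac{1-2\eta\lambda}{2\lambda}+\eta=\frac1{2\lambda},\qquad\text{and hence}\qquad|r_j|\le2 .
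\]
Take $y=z'-z=-\eta r$. The coefficient of $y_j$ in $\delta_a$ equals $\lambda(z_j+z_j')-A_{aj}$, and has absolute value at most $2$.
Therefore $|\delta_a|\le4\eta d<1$, and $\delta_a^2\le4d\sum_{j\in\Lambda(a)}y_j^2$ by the Cauchy--Schwarz inequality.
Now use $e^\delta\le1+\delta+\delta^2$ for $|\delta|\le1$, together with~\eqref{eq:delta} and $\lambda\le d$:
\begin{equation}\label{eq:descent}
G(z')\le G(z)-\eta Q+(\lambda+4d)\eta^2Q\le G(z)-\frac\eta2Q .
\end{equation}
By~\eqref{eq:sandwich}, each pass multiplies $G-G^*$ by at most $1-2\eta\lambda=1-1/(5d^2R^2)$.
Also $G(0)\le N$, because $s_a^\circ\ge\rho$ for $a\notin Z$. So the last iterate $z^L$ satisfies
\begin{equation}\label{eq:gap}
G(z^L)-G^*\le Ne^{-3R}.
\end{equation}

\myparagraph{Parts (a) and (b)}
Let $z$ be any vector with $G(z)\le N$. For $a\notin Z$ we have $w_a(z)\le N$, and so
\begin{equation}\label{eq:positive}
s_a(z)\ge\rho-\tau\ln N=\tau\ln4 .
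\end{equation}
For $a\in Z$ we have $s_a(z)=s_a^\circ$, and every factor has an entry in $Z$ with $s_a^\circ=0$.
Thus $\theta^\circ+\tau Az$ has the same minima as $\theta^\circ$, and its slack vector is $s(z)$.
By~\eqref{eq:descent} this applies to all iterates. It also applies to $z^*$.
Within one pass an entry moves by at most $\tau d\cdot2\eta=\tau/5<\tau\ln4$,
so the minima are unchanged in the middle of a pass as well. This proves (a).

At the start of the step $P=|Z|+G(0)$. At its end $P\le|Z|+G(z^L)$, since $p(s_a(z))\le w_a(z)$ for $a\notin Z$.
Now (b) follows from~\eqref{eq:descent}.

\myparagraph{Part (c)}
We first show that the free links are balanced at $z^*$.
By the previous paragraph and Proposition~\ref{prop:slack}, the components of $s^\circ$ and $s(z^*)$ lie in $[0,M]$.
Hence $\|Az^*\|_\infty\le M/\tau$.
The vector $z^*$ is pinned, because a link $(\alpha,\beta,x)$ with $s^\circ_\beta(x)=0$ is not free.
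Let $u'$ be the vector given by~\eqref{eq:kappa} for $u=z^*$.
It is supported on the free links and satisfies $s(u')=s(z^*)$ and $|u_j'|\le|z_j^*|$.
So $G(u')\le G^*$, and $u'=z^*$ by uniqueness. We conclude that $\|z^*\|_\infty\le\kappa M/\tau=R$. Consequently
\[
\lambda\sum_{k\in\Lambda(a)}(z_k^*)^2\le1,\qquad |2\lambda z_j^*|\le\frac2{dR}\le\frac12 .
\]
The second bound and $r_j(z^*)=0$ give $\frac13\le W_j^+/W_j^-\le3$ at $z^*$. The first bound gives, again at $z^*$,
\[
e^{(\rho-v_j^\pm)/\tau}\;\le\;W_j^\pm\;\le\;eK\cdot e^{(\rho-v_j^\pm)/\tau}.
\]
Therefore $|v_j^+-v_j^-|\le\tau\ln(3eK)$ at $z^*$, for every free link $j$.

It remains to pass from $z^*$ to $z^L$. Since $s_a(z^*)\le M$, we have $D_j(z^*)\ge e^{(\rho-M)/\tau}\ge4Ne^{-R}$.
By~\eqref{eq:sandwich} and~\eqref{eq:gap},
\[
(z_j^L-z_j^*)^2\le\frac{Ne^{-3R}}{\lambda\cdot4Ne^{-R}}=\frac{dR^2e^{-2R}}{4}\le\frac1{d^2},
\]
where we used $R^2\le e^R$ and $d^3\le(4N)^4\le e^R$.
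So $|s_a(z^L)-s_a(z^*)|\le\tau$ for every entry $a$. At the end of the step, every free link thus satisfies
\[
|v_j^+-v_j^-|\le\tau\ln(3eK)+2\tau=\tau\ln(3e^3K)\le4\tau\ln(4N)=\eps .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:srmp}}
We use two facts from~\cite{SRMP}. First, $\theta^{t+1}=\Psi(\theta^t)$ for $t\ge1$,
where $\Psi:\mathbb R^N\to\mathbb R^N$ is a fixed composition of AMSD updates with label-independent weights~\cite[Section 4]{SRMP}.
Second, for $T=1+N+n$, every vector $\theta$ that is not $J$-consistent satisfies
$\Phi(\Psi^T(\theta))>\Phi(\theta)$~\cite[Theorem 7 and Section 5.2]{SRMP}.

\myparagraph{Part (a)}
For $t\ge1$ the lower bound does not decrease, so the slacks are bounded by Proposition~\ref{prop:slack}.
We must also bound the numbers $\min\theta_\gamma$.
An AMSD update at $\beta$ replaces $\min\theta_\gamma$ by $\omega_\gamma\min\widehat\theta_\beta$ for each $\gamma\in B$.
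By~\eqref{eq:block}, $\min\widehat\theta_\beta$ is at least the sum of the old minima over $B$.
Hence $\sum_{\gamma\in\calF}\max\{0,-\min\theta_\gamma\}$ does not increase, and the minima are bounded from below.
Their sum is at most $\bar f$, so they are bounded from above too.

\myparagraph{Part (b)}
The function $H(\theta)=\Phi(\Psi^T(\theta))-\Phi(\theta)$ is non-negative, and is built from linear maps and minima.
So $\mathbb R^N$ is covered by finitely many polyhedral cones $\{y\mid U_ky\le0\}$, on each of which $H$ equals a linear function $\ell_k$.
By the second fact above, all vectors in the cone $Y_k=\{y\mid U_ky\le0,\ \ell_k(y)\le0\}$ are $J$-consistent.

Hoffman's bound~\cite{Hoffman} says that the distance from a point to the solution set of a feasible system of linear inequalities
is at most a constant times the largest violation of an inequality, where the constant depends only on the matrix of the system.
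Apply it to $Y_k$ and to a vector $\theta$ with $U_k\theta\le0$.
We obtain a $J$-consistent $y$ with $\|\theta-y\|_\infty\le cH(\theta)$, where $c$ is the largest of finitely many constants.
By~\eqref{eq:lip}, $\inc(\theta)\le2cH(\theta)$ for all $\theta\in\mathbb R^N$. Therefore
\[
\sum_{t\ge t_0}\inc(\theta^t)\le2c\sum_{t\ge t_0}\bigl(\Phi(\theta^{t+T})-\Phi(\theta^t)\bigr)\le2cT\bigl(\Phi^\infty-\Phi(\theta^{t_0})\bigr).
\]
Neither $c$ nor $T$ depends on the costs. \qed

\section{Conclusions}
We showed that exact block-coordinate ascent over the blocks used by SRMP can reach approximate $J$-consistency
on any factor graph in a polynomial number of passes. All that has to change is the choice among the maximizers of a block.
The bound has a high degree, and we have not tested ARMP experimentally.

Two questions remain. The first is whether the dependence on $\Delta/\eps$ can be made logarithmic.
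The second concerns relaxations that are not locally acyclic, such as those tightened by triplets.
Theorem~\ref{th:main} applies to them, but we have no polynomial bound on $\kappa$ in that case,
and we do not know whether the dependence on $\kappa$ is necessary.

\appendix

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}
In parts (a) and (b) we take $u'=u$.

(a) If $|\alpha|\ge2$ then $(Au)_\alpha(x_\alpha)=-\sum_{i\in\alpha}u_{\alpha\{i\}}(x_i)$.
Comparing two labelings that differ only at $i$, we see that any two components of $u_{\alpha\{i\}}$ differ by at most $2\|Au\|_\infty$.
One of the components is zero.

(b) Fix $(\alpha,\beta)\in J$ and $i\in\beta$. Remove the edge $(\alpha,\beta)$ from the forest induced by the factors containing $i$,
and let $\mathcal C$ be the component of $\alpha$. Then $\beta\notin\mathcal C$.
Consider $\sum_{\gamma\in\mathcal C}(Au)_\gamma(x_\gamma)$ as a function of a labeling $x$ of $V$.
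Messages on edges inside $\mathcal C$ cancel, and the edge $(\alpha,\beta)$ contributes $-u_{\alpha\beta}(x_\beta)$.
Any other edge $(\gamma,\gamma')$ with exactly one end in $\mathcal C$ has $i\notin\gamma'$,
since otherwise it would belong to the forest. Its message thus does not depend on $x_i$.
It follows that changing $x_i$ changes $u_{\alpha\beta}(x_\beta)$ by at most $2|\calF|\,\|Au\|_\infty$.
Every $x_\beta$ can be reached from a zero of $u_{\alpha\beta}$ by at most $|\beta|\le\log_2K$ such changes.

(c) Consider the polyhedron of all $y$ such that $Ay=Au$ and each $y_j$ is zero or has the sign of $u_j$ (with $y_j=0$ if $u_j=0$).
It contains $u$ and contains no line. Hence $u=u'+u''$, where $u'$ is a convex combination of its vertices and $u''$ is a recession direction.
Both vectors obey the sign constraints, so $|u_j'|\le|u_j|$. Also $Au'=Au$.
A vertex is supported on a linearly independent set of columns of $A$.
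It is therefore the image of $Au$ under a fixed left inverse of the corresponding submatrix.
Any $\kappa\ge1$ that bounds the $\ell_\infty$ operator norms of these finitely many left inverses is admissible. \qed

\section{Proof of Corollary~\ref{cor:sub}}\label{app:sub}
Run ARMP with $\eps=\delta/(n\sum_\alpha|\alpha|)$; if $\eps\ge M$, take $\theta=\theta^0$.
Let $h\le n\eps$ and $\calR_\alpha$ be as in the proof of Proposition~\ref{prop:res},
and let $x_i$ be the smallest label in $\calR_{\{i\}}$.
For each $i\in\alpha$ there is a labeling $y^i\in\calR_\alpha$ with $y^i_i=x_i$.
All members of $\calR_\alpha$ are componentwise at least $x_\alpha$, so $x_\alpha=\bigwedge_{i\in\alpha}y^i$.
Messages in a factor graph are unary, so $s_\alpha$ is submodular.
Being non-negative, it satisfies $s_\alpha(y\wedge y')\le s_\alpha(y)+s_\alpha(y')$.
Hence $s_\alpha(x_\alpha)\le|\alpha|h$, and $f(x)=\Phi(\theta)+\sum_\alpha s_\alpha(x_\alpha)\le\Phi(\theta)+\delta$. \qed

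\end{document}
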